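# Minimax Bayes-Optimal Regret without Dirac Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that does not know the prior can be compared with a Bayes-optimal agent that does. If nature may choose Dirac beliefs, this comparison is as hard as ordinary regret minimisation. This paper studies the game in which nature must choose a Dirichlet-product prior with integer parameters at most $m$. We find that the minimax Bayes-optimal regret is then bounded uniformly in the horizon. It is $O(m)$ for Bernoulli bandits and $O(m^2)$ for Markov decision processes, with factors polynomial in the size of the problem, and neither exponent can be improved. For discounted $K$-armed bandits with parameters in $[2,m]$, the worst case over discount factors has order exactly $Km$. This order is attained by the Gittins index of the Jeffreys prior.

## 1 Introduction

Buening, Dimitrakakis, Eriksson, Grover and Jorge (2023) treat the choice of prior in reinforcement learning as a game against nature. One of their payoffs is the *Bayes-optimal regret*, the loss of a policy relative to an oracle that knows the prior but not the environment. They show that if nature may play every Dirac belief, then the minimax value of this payoff equals the ordinary minimax regret.

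However, the Beta-product and Dirichlet-product families used in their experiments contain no Dirac beliefs. Such a prior has a finite strength, given by its pseudo-counts. We ask what it costs not to know the prior when only a bound on this strength is available.

If the pseudo-counts were honest data, the agent could collect equally good data at a cost that does not depend on the horizon. But nature may weight the possible counts as it likes. The agent must then imitate an arbitrarily biased data set, and it must do so exactly, since an error in probability can be multiplied by the horizon. We show that this is possible with a number of observations linear in the pseudo-counts.

**Contributions.** We (a) bound the minimax Bayes-optimal regret over Dirichlet-product priors uniformly in the horizon, (b) prove lower bounds with the same dependence on the strength of the prior, and (c) give an index policy for discounted bandits that is also optimal in the number of arms and needs no knowledge of that strength.

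Section 2 gives the setting, and Section 3 relates the Bayes-optimal regret to exact sampling. Section 4 contains the minimax bounds and Section 5 the index policy. Section 6 discusses related work. Two longer proofs are in the appendix.

## 2 Setting

We consider two models. In a Markov decision process (MDP) there are $S\ge2$ states, $A\ge2$ actions, a fixed initial state $s_1$, known rewards in $[0,1]$ and unknown transition probabilities. The agent follows a single trajectory. In a Bernoulli bandit there are $K\ge2$ arms with unknown means.

The horizon $T$ may be random. It has finite mean, is independent of everything else, and the agent knows only its law. This includes fixed horizons and discounting, where $\mathbb P(T\ge t)=\gamma^{t-1}$. The utility is $\sum_{t\le T}r_t$. Policies may be randomised and history-dependent. The letters $C,c$ denote positive absolute constants, whose values may change.

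### 2.1 Parameters

In both models the unknown $\theta$ consists of $J$ probability vectors, called *rows*, with $S$ cells each. For an MDP, $J=SA$ and $\theta_{sas'}=P(s'\mid s,a)$. For a bandit, $J=K$ and $S=2$. There are $d=JS$ cells in all. For $z\in\mathbb N^d$, where $\mathbb N$ includes zero, write
$$|z|=\sum_i z_i,\qquad \theta^z=\prod_i\theta_i^{z_i},\qquad \ell(z)=\max_\theta\theta^z .$$

We use the divergence $D(a,b)=a\log(a/b)-a+b\ge0$. It is convex and homogeneous, hence subadditive. It satisfies $D(a,b)\le(a-b)^2/b$, and $D(a,b)\le(a-b)\log(a/b)$ for $a\ge b$. For any positive numbers $c_j$, with $j(i)$ the row of cell $i$,
$$\log\frac{\ell(z)}{\theta^z}\le\sum_i D(z_i,c_{j(i)}\theta_i).\tag{1}$$
Indeed, the two sides differ by $\sum_jD(n_j,c_j)$, where $n_j$ is the total of $z$ in row $j$.

### 2.2 Beliefs and regret

Let $U(\pi,\beta)$ be the expected utility of policy $\pi$ under prior $\beta$, and let $U^*(\beta)=\max_\pi U(\pi,\beta)$.

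**Definition 1.** The Bayes-optimal regret is $R(\pi,\beta)=U^*(\beta)-U(\pi,\beta)$. Its minimax value over a set $\mathcal B$ of priors is
$$\mathcal V_T(\mathcal B)=\inf_\pi\sup_{\beta\in\mathcal B}R(\pi,\beta).$$

For $x\in\mathbb N^d$, let $\beta_x$ be the Dirichlet-product prior with parameters $x_i+1$. Thus $\beta_0$ is uniform and $d\beta_x=\theta^x\,d\beta_0/B_x$ for a constant $B_x$. Our main family is
$$\mathcal B_m=\big\{\beta_x: x\in\{0,\dots,m-1\}^d\big\}.$$
Since $R(\pi,\cdot)$ is convex, all our upper bounds also hold for mixtures of the priors concerned.

## 3 Properties of the Bayes-optimal regret

A *draw* is an independent sample from a chosen row. In a bandit it takes $H(\theta)=1$ step. In an MDP, we draw from row $(s,a)$ by playing actions 1 and 2 uniformly at random until we reach $s$, and then playing $a$. By the AM–GM inequality, the expected duration from any state is at most
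$$H(\theta)=2\sum_{s,s'}(\theta_{s1s'}\theta_{s2s'})^{-1/2}.$$
The same bound holds for returning to $s_1$.

**Definition 2.** A *sampler* makes an almost surely finite number $N$ of draws, chosen adaptively, and outputs a discrete variable $Z$. Its cost under $\beta$ is $\int H(\theta)(\mathbb E_\theta N+1)\,d\beta$.

The next lemma says that information is worth no more than the cost of producing it.

**Lemma 1.** *Under prior $\beta$, let a sampler output $z$ with probability $p_z$, and let $\beta^z$ be the posterior given only $Z=z$. For every policy $\pi$ and every horizon,*
$$\sum_zp_zR(\pi,\beta^z)\le R(\pi,\beta)+\mathrm{cost}.$$

*Proof.* Run the sampler and return to $s_1$, which takes $\tau$ steps in total. Then forget everything except $Z$ and start the Bayes-optimal policy for $\beta^Z$. Given $\theta$ and $Z$, this is a fresh run of that policy, of which at most $\tau$ rewards are cut off by the horizon. Hence $U^*(\beta)\ge\sum_zp_zU^*(\beta^z)-\mathbb E\tau$, and $\mathbb E\tau$ is at most the cost. Now subtract $U(\pi,\beta)=\sum_zp_zU(\pi,\beta^z)$. ∎

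Our samplers are built from a coin whose bias is a normalised likelihood.

**Lemma 2.** *For $z\in\mathbb N^d$, a coin with heads probability $\theta^z/(2\ell(z))$ can be tossed with $d|z|$ draws in expectation.*

*Proof.* Let $n_j$ be the total of $z$ in row $j$, and take $\mathrm{Poisson}(dn_j)$ draws from that row. The cell counts $V_i$ are independent Poisson variables with means $dn_{j(i)}\theta_i$. Writing Bin and Poi for probability mass functions, put
$$Y=\prod_i\frac{\mathrm{Bin}(z_i;V_i,1/d)}{\mathrm{Poi}(z_i;z_i)} .$$
By Poisson thinning, the $i$-th numerator has mean $\mathrm{Poi}(z_i;n_{j(i)}\theta_i)$. Therefore $\mathbb EY=\theta^z/\ell(z)$.

A factor with $z_i=0$ is at most one. Any other factor is largest at $V_i=dz_i$, where it equals $g(dz_i)/g((d-1)z_i)$ with $g(k)=k!(e/k)^k$. Since $g(k)/\sqrt k$ is decreasing, this is at most $(1-1/d)^{-1/2}$. So $Y\le(1-1/d)^{-d/2}\le2$, and we declare heads with probability $Y/2$. ∎

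## 4 Minimax theorems

**Theorem 1.** *For every horizon and every $m\ge1$,*
$$\mathcal V_T(\mathcal B_m)\le\begin{cases}CK^4(m+\log K)&\text{for Bernoulli bandits},\\[2pt] CS^{11}A^4(m+\log A)^2&\text{for MDPs}.\end{cases}$$

Suppose that nature chooses $\beta_x$ with probability $q_x$, and let $\bar\beta=\sum_xq_x\beta_x$. Given $\theta$, the index $x$ has law
$$p_\theta(x)\propto q_x\theta^x/B_x .$$
Algorithm 1 samples from this law without knowing $\theta$. It is a rejection sampler in which every weight is multiplied by a common factor $\theta^y$. This factor cancels from the output, but a suitable $y$ makes acceptance likely. Set
$$M=2Sm+2\log(2J),\qquad\kappa=48d^2,\qquad n=2\kappa M .$$

> **Algorithm 1: Exact sampling of pseudo-counts.** Repeat the following trial.
>
> 1. Take $\mathrm{Poisson}(2dn)$ draws from each row. Call the cell counts $V$ the *pilot*, and set $y_i=\lfloor V_i/(2d)\rfloor$.
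> 2. Propose $x$ with probability proportional to $q_x\,\ell(x+y)/B_x$.
> 3. Toss the coin of Lemma 2 with $z=x+y$. On heads, output $x$ and stop.

Let $\xi_i=V_i/(2d)-n\theta_i$, and call the pilot *good* if $\sum_i\xi_i^2/(n\theta_i)\le1$. This sum has mean $1/2$, so the pilot is good with probability at least $1/2$ for every interior $\theta$. Define
$$\Psi_x(\theta)=\max_{\text{good pilots}}\frac{\ell(x+y)}{\theta^{x+y}}\ge1 .$$

**Lemma 3.** *For $\beta_x\in\mathcal B_m$ and distinct cells $i,i'$,*
$$\int\Psi_x\,d\beta_x\le C,\qquad\int\Psi_x\,(\theta_i\theta_{i'})^{-1/2}\,d\beta_x\le CM .$$

The proof is in Appendix A.1.

*Proof of Theorem 1.* In sequence form, the policies are a compact convex set. On this set the utility is affine, and it is continuous because $\mathbb ET<\infty$. The minimax theorem gives
$$\mathcal V_T(\mathcal B_m)=\max_q\min_\pi\sum_xq_xR(\pi,\beta_x).$$

Fix $q$. Given $\theta$ and $y$, a trial outputs $x$ with probability
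$$\frac{q_x\theta^{x+y}/B_x}{2\sum_{x'}q_{x'}\ell(x'+y)/B_{x'}}=a(y)\,p_\theta(x),\qquad\text{where}\quad\frac1{a(y)}=2\sum_xp_\theta(x)\frac{\ell(x+y)}{\theta^{x+y}} .$$
Thus the output has law exactly $p_\theta$. Under $\bar\beta$ it equals $x$ with probability $q_x$, and the corresponding posterior is $\beta_x$. By Lemma 1 with $\pi$ optimal for $\bar\beta$, it suffices to bound the cost of the algorithm.

Given $\theta$, the trials are independent and identically distributed. A trial uses at most $2dJn+d(dm+Jn)\le4dJn$ draws in expectation. Counting only good pilots, it succeeds with probability at least $1/\big(4\sum_xp_\theta(x)\Psi_x(\theta)\big)$. By Wald's identity,
$$\mathbb E_\theta N\le16\,dJn\sum_xp_\theta(x)\Psi_x(\theta).$$
The right side is linear in $p_\theta$, and $p_\theta(x)\,d\bar\beta=q_x\,d\beta_x$. Consequently, whatever $q$ is, the cost is at most
$$17\,dJn\,\max_x\int H\Psi_x\,d\beta_x .$$
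By Lemma 3 this is at most $CJd^3M$ for bandits and $CJd^3S^2M^2$ for MDPs. Substituting $J$, $d$ and $M$ finishes the proof. ∎

The dependence on $m$ cannot be improved in either model.

**Theorem 2.** *Let $m\ge3$ be an integer, and let $\mathcal B$ contain all Dirichlet-product priors with integer parameters in $[2,m]$.*

*(a) For $K$-armed bandits, $\limsup\mathcal V_T(\mathcal B)\ge K(m-2)/8$.*

*(b) For a reward function with $S=A=2$, $\limsup\mathcal V_T(\mathcal B)\ge m^2/12-3m$.*

*Both statements hold for fixed horizons $T\to\infty$, and for discounting with $\gamma\to1$.*

The proof is in Appendix A.2. The second factor of $m$ arises in MDPs because the prior can make a bad state last for about $m$ steps. Each of the $m$ observations that the oracle saves can then be worth order $m$.

**Remark 1.** The same proof shows that, in bandits, the regret against an oracle that knows $\theta$ diverges even when the prior $\mathrm{Beta}(2,2)^{\otimes K}$ is known. So without Dirac beliefs the two regret games separate: one has unbounded minimax value and the other does not.

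**Open questions.** We have not determined the best polynomials in $K$, $S$ and $A$ in Theorem 1. That theorem also assumes integer parameters and gives no efficient policy. The next section addresses all three points for discounted bandits with parameters at least 2.

## 5 An index policy

Let $\pi_{\mathrm J}$ be the Gittins index policy for independent Jeffreys priors $\mathrm{Beta}(\frac12,\frac12)$, with ties broken in favour of the lowest label.

**Theorem 3.** *For every $\gamma\in(0,1)$ and all real $a_k,b_k\ge2$,*
$$R\Big(\pi_{\mathrm J},\ \bigotimes_{k=1}^K\mathrm{Beta}(a_k,b_k)\Big)\le C\sum_{k=1}^K(a_k+b_k).$$

Together with Theorem 2(a), this determines the minimax value up to a constant.

**Corollary 1.** *For $m\ge3$, let $\mathcal B$ be the Beta-product priors with real parameters in $[2,m]$. Then $cKm\le\sup_\gamma\mathcal V_T(\mathcal B)\le CKm$, and $\pi_{\mathrm J}$ attains the upper bound.*

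Theorem 3 follows at once from Lemmas 4 and 5 below. The first treats a single arm, and the second adds up the errors.

### 5.1 One unknown arm

The *one-armed problem* has one unknown arm and one arm with known mean $\lambda\in[0,1]$. Lemmas 1 and 2 apply to it, with $d=2$.

**Lemma 4.** *In the one-armed problem, every policy $\pi$ that is Bayes-optimal for the Jeffreys prior satisfies $R(\pi,\mathrm{Beta}(a,b))\le C(a+b)$ for all $a,b\ge2$.*

*Proof.* For $x\in\mathbb N^2$, let $\nu_x=\mathrm{Beta}(x_1+\frac12,x_2+\frac12)$ and $r(x)=R(\pi,\nu_x)$. Then $r(0)=0$. We first show that $r(x)\le C|x|$. By Stirling's formula, up to absolute constants,
$$b(x):=\frac{\Gamma(x_1+\frac12)\Gamma(x_2+\frac12)}{|x|!}\asymp\frac{\ell(x)}{\sqrt{|x|+1}} .$$

Fix an integer $Q\ge2$. For $x\ne0$, put $z_i=\lfloor x_i/Q\rfloor$ and $y=x-z$. Under $\nu_z$, toss the coin of Lemma 2 for $y$. Heads gives the posterior $\nu_x$, and has probability
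$$p=\frac{b(x)}{2b(z)\ell(y)}\ge c\,\sqrt{\frac{|z|+1}{|x|+1}}\;\frac{\ell(x)}{\ell(z)\ell(y)} .$$
Applying (1) to $z$ and to $y$ at $\theta=x/|x|$ gives
$$\log\frac{\ell(z)\ell(y)}{\ell(x)}\le\sum_{i:x_i>0}\Big[D\big(z_i,x_i/Q\big)+D\big(y_i,(1-1/Q)x_i\big)\Big]\le6 .$$
Here each first term is at most $x_i/Q-z_i\le1$. Each second term is at most $2$, by $D(a,b)\le(a-b)^2/b$.

Also $|z|+1\ge(|x|+1)/(2Q)$. Hence $p\ge c_0/\sqrt Q$, with $c_0>0$ independent of $Q$. Lemma 1 yields
$$r(x)\le\frac{\sqrt Q}{c_0}\big(r(z)+3|x|\big).$$
Choose $Q$ with $c_0\sqrt Q\ge2$. Since $|z|\le|x|/Q$, induction gives $r(x)\le6\sqrt Q\,|x|/c_0$.

Now let $\vartheta\sim\mathrm{Beta}(a,b)$, and choose $s,s'\in[0,1)$ with $a+s,\ b+s'\in\frac12+\mathbb N$. Given $\vartheta$, take independent negative binomial variables $Z,Z'$ with
$$\mathbb P(Z=k)=\tbinom{k+s-1}{k}\vartheta^{s}(1-\vartheta)^k,\qquad\mathbb P(Z'=k)=\tbinom{k+s'-1}{k}(1-\vartheta)^{s'}\vartheta^k .$$
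The posterior given $(Z,Z')$ is $\mathrm{Beta}(a+s+Z',b+s'+Z)$, which is one of the $\nu_x$. Moreover $\mathbb EZ=sb/(a-1)\le b$, and likewise $\mathbb EZ'\le a$. So $\mathrm{Beta}(a,b)$ is a mixture of the $\nu_x$ with $\mathbb E|x|\le3(a+b)$. Convexity of $R$ completes the proof. ∎

### 5.2 Several arms

Give each arm an independent clock $N_k$ with $\mathbb P(N_k\ge t)=\gamma^{t-1}$. Stop as soon as some arm $k$ has been pulled $N_k$ times, and call that arm *selected*. For any policy, $(1-\gamma)U$ is the expected mean of the selected arm.

Let $X_k^*$ be the minimum Gittins index of arm $k$ after $0,\dots,N_k-1$ pulls, computed from its true prior and measured in reward per step. Let $X_k$ be the same minimum computed from the Jeffreys prior. We use the prevailing-charge inequality of Weber (1992) in the following form.

**Fact 1.** *Let $\sigma$ be a stopping time for the outcomes of arm $k$, and let $I=\mathbf 1\{N_k\le\sigma\}$. Then $\mathbb E[\theta_kI]\le\mathbb E[X_k^*I]$, with equality when $I=\mathbf 1\{X_k^*>\lambda\}$.*

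**Lemma 5.** *Let the true prior be a product. Suppose that for each $k$ and $\lambda$, every Jeffreys-optimal policy for the one-armed problem has Bayes-optimal regret at most $\epsilon_k$ under the true prior of arm $k$. Then $R(\pi_{\mathrm J},\beta)\le7\sum_k\epsilon_k$.*

*Proof.* Put $e_k=(1-\gamma)\epsilon_k$. Let $I$ be $\mathbf 1\{X_k>\lambda\}$ or $\mathbf 1\{X_k\ge\lambda\}$. Both correspond to Jeffreys-optimal policies for the one-armed problem. By Fact 1,
$$\begin{aligned}e_k&\ge\mathbb E(X_k^*-\lambda)_+-\mathbb E[(\theta_k-\lambda)I]\\&=\mathbb E\big[(X_k^*-\lambda)_+(1-I)+(\lambda-X_k^*)_+I\big]+\mathbb E[(X_k^*-\theta_k)I],\end{aligned}$$
and both of the last expectations are non-negative. Define
$$A_k(\lambda)=(X_k^*-\lambda)_+\mathbf 1\{X_k\le\lambda\},\qquad B_k(\lambda)=(\lambda-X_k^*)_+\mathbf 1\{X_k\ge\lambda\}.$$
We obtain
$$\mathbb EA_k(\lambda)\le e_k,\qquad\mathbb EB_k(\lambda)\le e_k,\qquad\mathbb E[(X_k^*-\theta_k)I]\le e_k.\tag{2}$$
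By independence, (2) remains true when $\lambda$ and the choice of $I$ depend on the other arms.

For any policy, condition on its randomness and on the outcomes and clocks of the other arms. The event that $k$ is selected then has the form in Fact 1. Hence $(1-\gamma)U^*\le\mathbb E\max_kX_k^*$.

The policy $\pi_{\mathrm J}$ selects the arm $j$ with the largest $X_j$, ties going to the lowest label. This is because no other arm is pulled at its own minimum index while $j$ is available. The last bound in (2) now gives
$$(1-\gamma)R(\pi_{\mathrm J},\beta)\le\mathbb E\big[\max_kX_k^*-X_j^*\big]+\sum_ke_k .$$

Let $k$ maximise $X_k^*$, with the same tie rule, and suppose $k\neq j$. Then $X_k\le X_j$. With $u=(X_k+X_k^*)/2$, we claim that
$$X_k^*-X_j^*\le A_k(X_j^*)+2B_j(u)+2A_k(X_j)+B_j(X_k).$$
There are three cases.

- If $X_k\le X_j^*$, the first term suffices.
- If $X_k>X_j^*$ and $X_j\ge u$, the second term suffices.
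- Otherwise $2A_k(X_j)\ge X_k^*-X_k$ and $B_j(X_k)=X_k-X_j^*$.

In the $A_k$ terms, $j$ is the maximiser of $X$ among the arms other than $k$. In the $B_j$ terms, $k$ is the maximiser of $X^*$ among the arms other than $j$. So every threshold is a function of the other arms. Summing the corresponding terms over all arms and using (2) bounds the expected left side by $6\sum_ke_k$. ∎

## 6 Discussion and Conclusion

**Related work.** The game is that of Buening et al. (2023), who credit Lattimore for the reduction to Dirac beliefs in bandits. The published bounds we know for bandits and MDPs grow with the horizon. Lai (1987) gave a prior-free bandit rule that matches the leading $\log^2T$ term of the optimal Bayesian regret for regular priors, which leaves a gap of $o(\log^2T)$. Simchowitz et al. (2021) bound the effect of misspecification on Thompson sampling and related methods by order $\epsilon T^2$, where $\epsilon$ is the total variation distance between the priors. Goo and Hong (2026) obtain minimax-rate Bayesian regret for posterior sampling with an arbitrary known prior. The closest precedent for a bounded gap is in sequential testing, where Lorden (1967) gave tests within the cost of boundedly many observations of the Bayes risk.

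Lemma 1 is the comparison of experiments of Blackwell (1953) with a sampling cost. Exact simulation from unknown coins is the Bernoulli factory problem (Keane and O'Brien, 1994). The rejection loop of Algorithm 1 is the Bernoulli race of Dughmi et al. (2017), and Morina et al. (2022) treat general rational functions of an unknown die. Our additions are the pilot factor and a cost bound that is linear in the degree, on average, for all weights. Approximate indices were analysed by Glazebrook (1982) and Katehakis and Veinott (1987); Lemma 5 instead assumes only that the one-armed values are accurate. The estimate of $b(x)$ is that of Krichevsky and Trofimov (1981). The change of measure in Appendix A.2 follows Lai and Robbins (1985).

**Conclusion.** Not knowing a conjugate prior has a bounded price, however long the agent acts. Up to factors polynomial in the size of the problem, adversarially chosen pseudo-counts can be replaced by the same number of real observations. In discounted bandits a single standard index policy achieves the optimal order.

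## A Omitted proofs

### A.1 Proof of Lemma 3

Write $\theta_i=\omega_i/\Omega_{j(i)}$, where the $\omega_i\sim\mathrm{Gamma}(x_i+1)$ are independent and the $\Omega_j$ are their row sums. The row sums are independent of $\theta$. Since $\mathbb Ee^{\Omega_j/2}\le2^{Sm}$, the event $E=\{\max_j\Omega_j\le M\}$ has probability at least $1/2$. On $E$, we have $t_i:=n\theta_i\ge2\kappa\omega_i$ and $1/\theta_i\le M/\omega_i$.

**Reduction to one cell.** Apply (1) with $c_j=n+\Omega_j$. Cell $i$ contributes $D(x+y,\omega+t)$, where we drop the subscript. Let $F=\max(F_1,F_2,F_3)$, with
$$F_1=(x-\omega)_+\log\Big(1+\frac{(x-\omega)_+}{\kappa\omega}\Big),\quad F_2=\frac{6(\omega-x)_+^2}{\kappa\omega},\quad F_3=6\min\Big(1,\frac1{\kappa\omega}\Big).$$
We claim that on $E$,
$$D(x+y,\omega+t)\le3\xi^2/t+F.\tag{3}$$

If $x+y\le\omega+t$, their difference is at most $(\omega-x)_++|\xi|+\min(1,t)$. Then (3) follows from $D(a,b)\le(a-b)^2/b$.

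If $x+y>\omega+t$, we use $y\le t+|\xi|$, monotonicity and subadditivity to get
$$D(x+y,\omega+t)\le D(x+t/2,\ \omega+t/2)+D(t/2+|\xi|,\ t/2).$$
The second term is at most $2\xi^2/t$. The first is at most $F_2$ if $\omega\ge x$, and at most $F_1$ otherwise. This proves (3).

Summing over cells for a good pilot gives $\Psi_x\le e^3\prod_ie^{F^{(i)}}$ on $E$. Here $F^{(i)}$ is the value of $F$ in cell $i$, and it depends only on $\omega_i$.

**Moments.** We show that, uniformly in $x\in\mathbb N$,
$$\mathbb Ee^F\le1+C/\sqrt\kappa,\qquad\mathbb E[e^F\omega^{-1/2}]\le C.\tag{4}$$
It suffices to treat each $F_k$ separately. Note that $\mathbb E\omega^{-1/2}\le\sqrt\pi$.

For $F_1$, we may assume $x\ge1$ and $\omega=x(1-v)$ with $0<v<1$. By Stirling's formula, the density of $v$ on this interval is at most $\sqrt x\,[(1-v)e^v]^x$. By Bernoulli's inequality, $e^{F_1}\le\big(1+\frac{v^2}{\kappa(1-v)}\big)^x$. Since $\kappa\ge48$, the product of these two bounds is
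$$\sqrt x\,\big[(1-v+v^2/\kappa)e^v\big]^x\le\sqrt x\,\big[e^{-v^2/2}+ev^2/\kappa\big]^x\le\sqrt x\,e^{-xv^2/4}.$$
This gives $\mathbb E[e^{F_1}\omega^{-1/2};\,\omega<x]\le\int_0^1(1-v)^{-1/2}dv=2$.

Next, use $\log(1+s)\le s$ for $v\le1/2$ and $\log(1+s)\le\sqrt s$ for $v>1/2$. We get $F_1\le2xv^2/\sqrt{\kappa(1-v)}$, so
$$\mathbb E[e^{F_1}-1]\le\mathbb E[F_1e^{F_1}]\le\frac2{\sqrt\kappa}\int_0^1\frac{x^{3/2}v^2e^{-xv^2/4}}{\sqrt{1-v}}\,dv\le\frac C{\sqrt\kappa}.$$

For $F_2$, let $Y=(\omega-x)_+^2/\omega$ and $Y'=(\omega-x-1)_+^2/\omega$, so that $Y\le2Y'+2$. The Chernoff bound for the Gamma law gives $\mathbb P(Y'>s)\le e^{-s/2}$. Hence $\mathbb Ee^{Y/8}\le3$, and Jensen's inequality yields $\mathbb Ee^{F_2}\le3^{48/\kappa}\le1+96/\kappa$. Also $e^{F_2}\omega^{-1/2}\le e^{F_2}+e\,\omega^{-1/2}$, because $Y\le1$ when $\omega\le1$.

For $F_3$, we have $e^{F_3}\le e^6$ and $e^{F_3}-1\le e^6/\sqrt{\kappa\omega}$. This proves (4).

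**Conclusion.** Since $E$ is independent of $\theta$, restricting either integral in the lemma to $E$ loses at most a factor of two. By (4) and the independence of the $\omega_i$, the first integral is at most $2e^3(1+C/d)^d\le C$. The second is at most $2e^3MC^2(1+C/d)^d\le CM$. ∎

### A.2 Proof of Theorem 2

We choose a prior $\beta$ in which some *marked* rows have law $\mathrm{Beta}(2,2)$. Let $Z$ consist of $n=m-2$ independent draws from each marked row. Every posterior $\beta^Z$ lies in $\mathcal B$, so
$$\mathcal V_T(\mathcal B)\ge\min_\pi\mathbb ER(\pi,\beta^Z)=\mathbb EU^*(\beta^Z)-U^*(\beta).\tag{5}$$

**The two instances.** In the bandit, all arms are marked. Put $g=\max_k\theta_k$ and $h=0$, and let arm $k$ have gap $\Delta_k=g-\theta_k$.

The MDP has states 0 and 1, the reward equals the state, and $s_1=1$. From state 1, actions 1 and 2 lead to state 0 with probabilities $p$ and $u$. From state 0, they lead to state 1 with probabilities $f_1$ and $f_2$. Let $p,f_1,f_2\sim\mathrm{Beta}(2,m)$ and $u\sim\mathrm{Beta}(2,2)$ be independent, and mark the row of $u$. Put
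$$f=\max(f_1,f_2),\qquad h=\frac1{f+\min(p,u)},\qquad g=fh.$$
Define the gaps
$$\Delta(1,1)=h(p-u)_+,\qquad\Delta(1,2)=h(u-p)_+,\qquad\Delta(0,a)=h(f-f_a).$$
They satisfy $s+hP(1\mid s,a)=g+hs-\Delta(s,a)$.

Summing over time shows that, in both instances and for each $\theta$, the expected utility exceeds $g\,\mathbb ET-\mathbb E\sum_{t\le T}\Delta_t$ by an amount in $[0,h]$. Here $\Delta_t$ is the gap of step $t$. Let $W_T(\beta)$ be the smallest expected sum of gaps over all policies. Then (5) gives
$$\mathcal V_T(\mathcal B)\ge W_T(\beta)-\mathbb EW_T(\beta^Z)-\mathbb Eh.\tag{6}$$

**Choice of horizons.** Gaps are bounded by the integrable function $\max(1,h)$. Exploring and then following the empirically optimal stationary policy therefore shows that $W_T(\beta)=o(\mathbb ET)$.

Let $L$ be the total number of draws in $Z$. There is a sequence of fixed horizons along which $W_{T+L}(\beta)-W_T(\beta)\to0$, since otherwise $W_T(\beta)$ would grow linearly. Under discounting the same limit holds as $\gamma\to1$, because $W_{T+L}\le\gamma^{-L}W_T$. We work along either sequence. Let $\pi$ attain $W_{T+L}(\beta)$, and let $N_j$ count its uses of marked row $j$ in $T+L$ steps.

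**Every marked row is used $n$ times.** Consider the parameters $\theta'$ for which the marked action is the unique action with zero gap in its state. That state is visited a positive fraction of the time under every policy. On $\{N_j<n\}$, the sum of gaps is therefore of order $\mathbb ET$, except with arbitrarily small probability. As $W_{T+L}=o(\mathbb ET)$, we have $\mathbb P_{\theta'}(N_j<n)\to0$ in measure on this set of parameters.

For almost every value of the other rows, the set contains an interval of values $v\in(0,1)$ of the marked parameter. The event $\{N_j<n\}$ depends on fewer than $n$ outcomes of the marked row. So if $\theta$ differs from $\theta'$ only in that row, then
$$\mathbb P_\theta(N_j<n)\le\min(v,1-v)^{-n}\,\mathbb P_{\theta'}(N_j<n).$$
Passing to almost everywhere convergent subsequences and using Fubini's theorem, we obtain $\mathbb P_\theta(N_j<n)\to0$ in measure on the whole parameter space. Write $\Delta_j$ for the gap of marked row $j$. By dominated convergence,
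$$\mathbb E[\Delta_j\min(n,N_j)]\to n\,\mathbb E\Delta_j.\tag{7}$$
This argument works for every fixed $n$, which proves Remark 1.

**Using the free draws.** An agent that is given $Z$ simulates $\pi$. It answers the first $n$ uses of each marked row from $Z$, without taking a real step. In the MDP, if the answer is a move to state 0, it plays action 1 until it reaches state 0, and hides these extra steps from $\pi$.

The simulated trajectory has the law of $\pi$. Every simulated step that is among the first $T$ real steps has index at most $T+L$. The extra steps have expected total gap at most $nu\cdot h(p-u)_+/p\le n$. Hence
$$\mathbb EW_T(\beta^Z)\le W_{T+L}(\beta)-\sum_j\mathbb E[\Delta_j\min(n,N_j)]+n\,\mathbf 1\{\text{MDP}\}.$$
We combine this with (6) and (7).

For the bandit, the limit is at least
$$n\sum_k\mathbb E\Delta_k\ge\frac{nK}2\,\mathbb E|\theta_1-\theta_2|=\frac{9nK}{70}\ge\frac{K(m-2)}8 .$$

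For the MDP, $\mathbb Eh\le\mathbb E[1/f_1]=m+1$. Since $\mathbb E[f+p]\le6/(m+2)$, Jensen's inequality gives
$$\mathbb E\Delta(1,2)\ge\mathbb E\frac u{f+p}-1\ge\frac{m+2}{12}-1 .$$
The limit is therefore at least
$$(m-2)\Big(\frac{m+2}{12}-2\Big)-(m+1)\ge\frac{m^2}{12}-3m .\qquad∎$$
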